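\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{assumptions}{Assumptions}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}

\title{Learning One Convolutional Layer: A Proof by Paired Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Goel, Klivans and Meka that \emph{Convotron} recovers a convolutional filter with overlapping patches from noisy examples under a symmetric input distribution. The proof compares the step taken on an input with the step taken on its negation. The two steps are parallel and their sum is linear in the current error, so one deterministic inequality does the work. No auxiliary lemma or case analysis is needed.

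The 2018 arXiv statement omits a factor $\delta$, the failure probability, from the step size, and we show that it is false as printed. We prove it with this factor restored. We also prove it with the printed step size and number of steps when the output is a median of the iterates.

Finally, we derive the eigenvalue bounds for ``patch and stride'' convolutions from a telescoping sum, in place of an explicit matrix inversion.
\end{abstract}

\section{Introduction}

Few neural architectures can be learned by an algorithm with a polynomial-time guarantee. One that can is a single convolutional filter followed by average pooling. Let $P_1,\dots,P_k\in\{0,1\}^{r\times n}$ be \emph{patch matrices}, each of which reads off $r$ distinct coordinates of an input $x\in\R^n$. Different patches may share coordinates. The network with filter $w\in\R^r$ computes
\[
f_w(x)=\frac1k\sum_{i=1}^k\sigma(w^TP_ix),
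\]
where $\sigma$ is a ReLU or a leaky ReLU. Goel, Klivans and Meka \cite{GKM} introduced a stochastic update rule, Convotron, and proved that it recovers the filter under a symmetric input distribution. This paper simplifies their proof. All references to \cite{GKM} are to the arXiv text of February 2018, where the main result is Theorem~2.

\subsection{Our Contributions}

\begin{itemize}
\item We prove the convergence theorem in half a page from first principles (Theorem~\ref{thm:main}). It allows the same patches, distributions, activations and input-dependent noise as \cite{GKM}.
\item We prove the patch-and-stride eigenvalue bounds in a few lines (Section~\ref{sec:patch}). The original argument uses the Gershgorin theorem, three ranges of the stride, two explicit inverse matrices and Kronecker products.
\end{itemize}

The statement needs one correction. In the noisy case, the proof in \cite{GKM} bounds the expected squared error by $\epsilon\|w_*\|^2$ and then applies Markov's inequality. To reach failure probability $\delta$, the bound has to be $\epsilon\delta\|w_*\|^2$, so $\epsilon$ must become $\epsilon\delta$ in the step size. Theorem~\ref{thm:main} includes this change, for which we claim no novelty. Section~\ref{sec:conf} gives a counterexample to the uncorrected statement. It also shows that the printed parameters suffice with a different choice of output.

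\subsection{Our Approach}

The original proof estimates the mean and the second moment of the update separately. The first estimate expands a sum over pairs of patches and uses a correlation lemma for $\sigma$. The second uses another lemma. Each removes the noise on its own, and the resulting recursion is solved in two cases.

We postpone taking expectations. For a fixed input $x$, the noiseless steps on $x$ and on $-x$ are multiples of the same vector, and the two coefficients have an explicit sum. Averaging the two squared errors therefore produces a negative perfect square. This holds for every $x$ and involves no probability. The noise then enters once, as an orthogonal term, and the recursion contracts around a fixed level at every step.

\subsection{Related Work}

Convotron descends from the GLM-tron of Kakade et al.\ \cite{KKKS}. The closest work to ours is \cite{GKM} itself. The use of $\sigma(t)-\sigma(-t)=(1+\alpha)t$ under a symmetric distribution is their idea, as are the Lipschitz estimate and the choice of squared distance as a potential. We keep these ingredients and shorten the argument that joins them. Averaging over $x$ and $-x$ is the classical device of antithetic variates \cite{HM}, which we use only in the analysis.

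Du and Goel \cite{DG} extend the analysis of \cite{GKM} to an approximately known output layer, following the original proof closely. Karmakar, Mukherjee and Papamarkou \cite{KMP} treat mini-batches and bounded adversarial perturbations of the labels, using a one-step estimate and separate lemmas on recursions. Ge et al.\ \cite{GKLW} use the same symmetry in a different algorithm, based on the method of moments.

Contraction down to a noise level is standard in stochastic approximation; see Bach and Moulines \cite{BM} and Needell, Srebro and Ward \cite{NSW}. Juditsky and Nemirovski \cite{JN} study perceptron-like updates through monotone variational inequalities. Applying such general results to Convotron still requires estimates on the mean and second moment of its update. We use none of them.

The median rule of Section~\ref{sec:conf} goes back to Nemirovsky and Yudin \cite{NY}, and we use the form given by Hsu and Sabato \cite{HS}. The exponential weighting in that section is a standard way to count the visits of a Markov chain to a set; see Rosenthal \cite{Ros}.

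\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm. Examples $(x,y)$ are drawn independently from a distribution $\D$. Put
\[
A=\sum_{i=1}^kP_i,\qquad \Sigma=\E[xx^T],\qquad P=AA^T,\qquad P_\Sigma=A\Sigma A^T .
\]
Thus $P=\sum_{i,j}P_iP_j^T$ and $P_\Sigma=\sum_{i,j}P_i\Sigma P_j^T$, as in \cite{GKM}.

\begin{assumptions}\label{assume}
The following hold throughout.
\begin{enumerate}[label=(\alph*)]
\item \textbf{Labels}: $y=f_{w_*}(x)+\xi$, where $\E[\xi\mid x]=0$ and $\E[\xi^4\mid x]\le\rho$. The law of $\xi$ may depend on $x$.
\item \textbf{Inputs}: $x$ and $-x$ have the same law, and $\E\|x\|^4<\infty$.
\item \textbf{Patches}: $\lambda_{\min}(P_\Sigma)>0$.
\item \textbf{Activation}: $\sigma(t)=\max(t,\alpha t)$ for some $\alpha\in[0,1]$.
\end{enumerate}
\end{assumptions}

The polynomial eigenvalue bounds assumed in \cite{GKM} serve only to make the running time polynomial. We take $\epsilon,\delta\in(0,1)$ and $w_*\neq0$; if $w_*=0$, the starting point is already correct. When $\rho=0$, a fraction with $\sqrt\rho$ in the denominator is read as $+\infty$. We abbreviate
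\[
\mu=\frac{(1+\alpha)\lambda_{\min}(P_\Sigma)}{2k},\qquad L=\lambda_{\max}(P),\qquad M=\E\|x\|^4 .
\]
By the definitions, $\|P_ix\|\le\|x\|$, $\|Ax\|^2\le L\|x\|^2$ and $\E[(u^TAx)^2]=u^TP_\Sigma u$.

\section{The Convergence of Convotron}

Algorithm~\ref{alg:convotron} is the update rule of \cite{GKM}.

\begin{algorithm}[ht]
\caption{Convotron \cite{GKM}}
\label{alg:convotron}
\begin{algorithmic}
\STATE $w_1\leftarrow0$
\FOR{$t=1,\dots,T$}
\STATE Take a fresh example $(x_t,y_t)$ from $\D$
\STATE $w_{t+1}\leftarrow w_t+\eta\,(y_t-f_{w_t}(x_t))\,Ax_t$
\ENDFOR
\STATE Output $w_{T+1}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{assume}, let
\[
0<\eta\le\frac{2\mu}{3L}\min\left(\frac1M,\ \frac{\epsilon\delta\|w_*\|^2}{\sqrt{\rho M}}\right)
\qquad\text{and}\qquad
T\ge\frac1{\eta\mu}\log\frac3{\epsilon\delta}.
\]
Then $\|w_{T+1}-w_*\|^2\le\epsilon\|w_*\|^2$ with probability at least $1-\delta$.
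\end{theorem}

\begin{proof}
Put $s=\frac23\epsilon\delta\|w_*\|^2$, so that
\begin{equation}\label{eq:step}
\eta LM\le\mu\qquad\text{and}\qquad \eta L\sqrt{\rho M}\le\mu s .
\end{equation}
Fix any $w$, with error $u=w_*-w$. For an input $x$, let
\[
z=Ax,\qquad a=f_{w_*}(x)-f_w(x),\qquad b=f_w(-x)-f_{w_*}(-x).
\]
A noiseless step on $x$ changes the error to $u-\eta az$, and a noiseless step on $-x$ changes it to $u-\eta bz$. Since $\sigma(t)-\sigma(-t)=(1+\alpha)t$, we have $a+b=\frac{1+\alpha}{k}u^Tz$. Since $\sigma$ is $1$-Lipschitz, $|a|,|b|\le\|u\|\|x\|$. Expanding the squares gives, for every $x$,
\begin{equation}\label{eq:pair}
\frac{\|u-\eta az\|^2+\|u-\eta bz\|^2}{2}\ \le\ \|u\|^2-\eta\,\frac{1+\alpha}{k}(u^Tz)^2+\eta^2L\|x\|^4\|u\|^2 .
\end{equation}
By the symmetry of $x$, the left side has expectation $\E\|u-\eta az\|^2$.

With noise, the new error is $u'=(u-\eta az)-\eta\xi z$. These two terms are orthogonal in expectation because $\E[\xi\mid x]=0$, and $\E\|\xi z\|^2\le L\sqrt{\rho M}$ by Cauchy--Schwarz. So \eqref{eq:pair} and \eqref{eq:step} give
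\begin{equation}\label{eq:contract}
\E\|u'\|^2\ \le\ (1-2\eta\mu+\eta^2LM)\|u\|^2+\eta^2L\sqrt{\rho M}\ \le\ s+(1-\eta\mu)(\|u\|^2-s).
\end{equation}
This holds for arbitrarily large $u$, which forces $1-\eta\mu\ge0$. Each step uses a fresh example, so we may iterate \eqref{eq:contract} from $w_1=0$:
\[
\E\|w_{T+1}-w_*\|^2\ \le\ s+(1-\eta\mu)^T\|w_*\|^2\ \le\ \left(\tfrac23+\tfrac13\right)\epsilon\delta\|w_*\|^2 .
\]
Markov's inequality finishes the proof.
\end{proof}

In the original notation, the largest permitted step size and the corresponding number of steps are
\[
\eta=\frac{(1+\alpha)\lambda_{\min}(P_\Sigma)}{3k\lambda_{\max}(P)}\min\left(\frac1{\E\|x\|^4},\frac{\epsilon\delta\|w_*\|^2}{\sqrt{\rho\,\E\|x\|^4}}\right),
\qquad
T=O\left(\frac{k}{\eta\lambda_{\min}(P_\Sigma)}\log\frac1{\epsilon\delta}\right).
\]
Apart from the restored $\delta$, this $\eta$ is exactly the one chosen in the proof in \cite{GKM}, including the constant.

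\subsection{The Realizable Case}

Without noise the correction plays no role, and we recover Corollary~1 of \cite{GKM} as printed.

\begin{corollary}
If $\xi=0$, then Convotron with $\eta=2\mu/(3LM)$ and
\[
T=O\left(\frac{k^2\lambda_{\max}(P)\,\E\|x\|^4}{\lambda_{\min}(P_\Sigma)^2}\log\frac1{\epsilon\delta}\right)
\]
satisfies $\|w_{T+1}-w_*\|^2\le\epsilon\|w_*\|^2$ with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
Take $\rho=0$ in Theorem~\ref{thm:main}.
\end{proof}

\section{Must the Step Size Depend on the Confidence?}\label{sec:conf}

The printed statement in \cite{GKM} uses a step size independent of $\delta$. We show that this is impossible for the last iterate and possible for a median of the iterates. Theorem~\ref{thm:main} does not rely on this section.

\subsection{The Last Iterate}

\begin{proposition}\label{prop:counter}
For every $\delta\le1/4$ there is an instance of Assumptions~\ref{assume} with
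\[
n=r=k=\rho=M=L=\lambda_{\min}(P_\Sigma)=w_*=1
\]
on which, for every $\eta>\sqrt\epsilon\,(4\delta)^{1/4}$ and every $T\ge1$, we have $\Pr[\,|w_{T+1}-w_*|^2>\epsilon\,]\ge2\delta$.
\end{proposition}
\begin{proof}
Let $x$ be uniform on $\{-1,1\}$. Independently, let $\xi$ take each of the values $\pm(4\delta)^{-1/4}$ with probability $2\delta$, and let it be $0$ otherwise. Then $\E\xi=0$ and $\E\xi^4=1$. Condition on $w_T$ and $x_T$. The two nonzero values of the last noise term give outputs at distance $2\eta(4\delta)^{-1/4}>2\sqrt\epsilon$ from each other. At least one of these outputs is farther than $\sqrt\epsilon$ from $w_*$.
\end{proof}

On these instances the printed step size is at least $c\epsilon$ for an absolute constant $c>0$. The printed guarantee therefore fails once $\delta<\min(1,c^4\epsilon^2)/4$, however long the algorithm runs. A loss polynomial in $\delta$ is unavoidable, although we do not claim that the exponent in Theorem~\ref{thm:main} is optimal.

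\subsection{A Median of the Iterates}

For each $t\le T$, consider the smallest closed ball centered at $w_t$ that contains more than half of $w_1,\dots,w_T$, counted with multiplicity. Let $\widehat w$ be a center for which this radius is least. It is computed from the pairwise distances and needs no further examples.

\begin{theorem}\label{thm:median}
Under Assumptions~\ref{assume}, let
\[
0<\eta\le\frac{\mu}{L}\min\left(\frac1M,\ \frac{\epsilon\|w_*\|^2}{54\sqrt{\rho M}}\right)
\qquad\text{and}\qquad
T\ge\frac8{\eta\mu}\log\frac{15}{\epsilon\delta}.
\]
Then $\|\widehat w-w_*\|^2\le\epsilon\|w_*\|^2$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Now \eqref{eq:step}, and hence \eqref{eq:contract}, holds with $s=\epsilon\|w_*\|^2/54$. Put $V_t=\|w_t-w_*\|^2$ and $h_t=(V_t-s)/(V_t+4s)$. By \eqref{eq:contract},
\[
\E[V_{t+1}+4s\mid w_1,\dots,w_t]\le(1-\eta\mu h_t)(V_t+4s)\le e^{-\eta\mu h_t}(V_t+4s).
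\]
By induction, $\E\big[(V_{T+1}+4s)e^{\eta\mu(h_1+\dots+h_T)}\big]\le V_1+4s$. Therefore
\[
\E\, e^{\eta\mu(h_1+\dots+h_T)}\le1+\frac{\|w_*\|^2}{4s}\le\frac{15}{\epsilon}.
\]
Always $h_t\ge-1/4$, and $h_t\ge1/2$ when $V_t>6s$. So if at least half of $V_1,\dots,V_T$ exceed $6s$, then $h_1+\dots+h_T\ge T/8$. By Markov's inequality this has probability at most $(15/\epsilon)e^{-\eta\mu T/8}\le\delta$.

Otherwise, more than half of the iterates lie within $R=\sqrt{6s}$ of $w_*$. They lie within $2R$ of one another, so the ball chosen around $\widehat w$ has radius at most $2R$. Two strict majorities intersect, so this ball contains an iterate within $R$ of $w_*$. Hence $\|\widehat w-w_*\|^2\le9R^2=\epsilon\|w_*\|^2$.
\end{proof}

Up to absolute constants, these are the values of $\eta$ and $T$ printed in \cite{GKM}.

\section{Why Are Patch-and-Stride Structures Easy?}\label{sec:patch}

To apply Theorem~\ref{thm:main} we need bounds on $u^TPu=\|A^Tu\|^2$. For patch-and-stride structures, $A^Tu$ is a sum of equally spaced translates of $u$. As with any moving sum, taking a difference cancels all but the ends.

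\subsection{1D Convolution}

Fix a stride $d\le r$ and assume $n\ge2r-1$, as in \cite{GKM}. There are $k=\lfloor(n-r)/d\rfloor+1$ patches, and patch $i$ reads coordinates $(i-1)d+1,\dots,(i-1)d+r$. Note that $r\le n-r+1\le kd\le n$.

\begin{lemma}\label{lem:1D}
We have $\lambda_{\min}(P)\ge1/2$ and $\lambda_{\max}(P)\le k\lceil r/d\rceil$.
\end{lemma}
\begin{proof}
Extend vectors by zero to sequences indexed by $\mathbb Z$, and let $S$ be translation by $d$. For $u\in\R^r$, put $v=A^Tu=u+Su+\dots+S^{k-1}u$. Then $v-Sv=u-S^ku$. Since $kd\ge r$, the vectors $u$ and $S^ku$ have disjoint supports, so
\[
2\|u\|^2=\|v-Sv\|^2\le4\|v\|^2 .
\]
For the upper bound, each coordinate lies in at most $\lceil r/d\rceil$ patches. Cauchy--Schwarz in each coordinate gives $\|v\|^2\le\lceil r/d\rceil\sum_{i=0}^{k-1}\|S^iu\|^2=k\lceil r/d\rceil\|u\|^2$.
\end{proof}

The lower bound equals the one in \cite{GKM}. The upper bound has the same order as theirs, which is all that their learning results use.

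\subsection{2D Convolution}

For $j=1,2$, let $n_j,r_j,d_j,k_j$ satisfy the conditions above. The input is an $n_1\times n_2$ array. The $k=k_1k_2$ patches are the $r_1\times r_2$ rectangles with offsets $(i_1d_1,i_2d_2)$, where $0\le i_j<k_j$.

\begin{lemma}\label{lem:2D}
We have $\lambda_{\min}(P)\ge1/4$ and $\lambda_{\max}(P)\le k\lceil r_1/d_1\rceil\lceil r_2/d_2\rceil$.
\end{lemma}
\begin{proof}
Extend arrays by zero to $\mathbb Z^2$, and let $S_j$ be translation by $d_j$ along axis $j$. For $v=A^Tu$, telescoping along both axes gives
\[
(I-S_1)(I-S_2)v=(I-S_1^{k_1})(I-S_2^{k_2})u .
\]
The right side is a signed sum of four translates of $u$ with disjoint supports. Hence $4\|u\|^2\le16\|v\|^2$. The upper bound follows as before, since each pixel lies in at most $\lceil r_1/d_1\rceil\lceil r_2/d_2\rceil$ patches.
\end{proof}

\subsection{Learning Results}

\begin{corollary}
Suppose Assumptions~\ref{assume}(a), (b) and (d) hold and $\lambda_{\min}(\Sigma)>0$. Let $K=n^3r/d^4$ for a 1D convolution and $K=n_1^3n_2^3r_1r_2/(d_1d_2)^4$ for a 2D convolution. With the largest step size allowed by Theorem~\ref{thm:main},
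\[
T=O\left(\frac{K}{\lambda_{\min}(\Sigma)^2}\max\left(M,\frac{\sqrt{\rho M}}{\epsilon\delta\|w_*\|^2}\right)\log\frac1{\epsilon\delta}\right)
\]
steps give $\|w_{T+1}-w_*\|^2\le\epsilon\|w_*\|^2$ with probability at least $1-\delta$. If Theorem~\ref{thm:median} and the output $\widehat w$ are used instead, the factor $\delta$ inside the maximum can be dropped.
\end{corollary}
\begin{proof}
Since $u^TP_\Sigma u=(A^Tu)^T\Sigma(A^Tu)$, we have $\lambda_{\min}(P_\Sigma)\ge\lambda_{\min}(\Sigma)\lambda_{\min}(P)$. Lemmas~\ref{lem:1D} and~\ref{lem:2D}, with $k\le n/d$ along each axis, give $L/\mu^2=O(K/\lambda_{\min}(\Sigma)^2)$. Substitute this into either theorem.
\end{proof}

\begin{thebibliography}{KKKS11}

\bibitem[BM11]{BM}
F.~Bach and E.~Moulines.
Non-asymptotic analysis of stochastic approximation algorithms for machine learning.
In \emph{Advances in Neural Information Processing Systems}, 2011.

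\bibitem[DG18]{DG}
S.~S. Du and S.~Goel.
Improved learning of one-hidden-layer convolutional neural networks with overlaps.
arXiv:1805.07798, 2018.

\bibitem[GKLW18]{GKLW}
R.~Ge, R.~Kuditipudi, Z.~Li, and X.~Wang.
Learning two-layer neural networks with symmetric inputs.
arXiv:1810.06793, 2018.

\bibitem[GKM18]{GKM}
S.~Goel, A.~Klivans, and R.~Meka.
Learning one convolutional layer with overlapping patches.
arXiv:1802.02547, February 2018. Conference version in \emph{ICML}, PMLR 80:1783--1791, 2018.

\bibitem[HM56]{HM}
J.~M. Hammersley and K.~W. Morton.
A new Monte Carlo technique: antithetic variates.
\emph{Proceedings of the Cambridge Philosophical Society}, 52, 1956.

\bibitem[HS13]{HS}
D.~Hsu and S.~Sabato.
Loss minimization and parameter estimation with heavy tails.
arXiv:1307.1827, 2013.

\bibitem[JN19]{JN}
A.~Juditsky and A.~Nemirovski.
Signal recovery by stochastic optimization.
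arXiv:1903.07349, 2019.

\bibitem[KKKS11]{KKKS}
S.~M. Kakade, A.~T. Kalai, V.~Kanade, and O.~Shamir.
Efficient learning of generalized linear and single index models with isotonic regression.
In \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem[KMP20]{KMP}
S.~Karmakar, A.~Mukherjee, and T.~Papamarkou.
Depth-2 neural networks under a data-poisoning attack.
arXiv:2005.01699, 2020.

\bibitem[NSW13]{NSW}
D.~Needell, N.~Srebro, and R.~Ward.
Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm.
arXiv:1310.5715, 2013.

\bibitem[NY83]{NY}
A.~S. Nemirovsky and D.~B. Yudin.
\emph{Problem Complexity and Method Efficiency in Optimization}.
Wiley, 1983.

\bibitem[Ros95]{Ros}
J.~S. Rosenthal.
Minorization conditions and convergence rates for Markov chain Monte Carlo.
\emph{Journal of the American Statistical Association}, 90, 1995.

\end{thebibliography}

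\end{document}
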